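# A Depth Hierarchy for Radial Basis Function and Sigmoidal Neural Networks of Moderate Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

We separate every depth from the next for neural networks with analytic units whose arguments stay in a moderate range. For all $L$ and $C$ we construct polynomials in $n$ Gaussian inputs that have constant degree and unit variance. Radial basis function (RBF) networks with $L+1$ hidden layers and $O(n)$ units of uniform width approximate them to any constant accuracy. Networks with $L$ hidden layers and $n^C$ units do asymptotically no better than the zero function. The lower bound assumes, for some $\gamma=\gamma(L,C)>0$, that the weights are bounded by $\exp(n^\gamma)$ and that, with probability $1-1/n$, the arguments of all units are bounded by $n^\gamma$. The deep networks meet the same conditions. The result also holds for logistic, tanh, and other standard analytic units, but does not cover rectified linear units. The same lower bound applies to an entry of a product of constantly many Gaussian matrices. The proofs turn algebraic rank bounds for derivatives into bounds on the mean squared error.

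## 1 Introduction

A lower bound on the size of a neural network needs some quantity that a small network cannot make large. For univariate radial basis function (RBF) networks, Schmitt (2002) found one in the number of zeros. From versions of Descartes' rule of signs he deduced that giving up the bias, or the freedom to choose different widths, costs at least a constant factor in size. These bounds concern exact simulation, and he asked for bounds that survive approximation.

We take up this question for networks with many inputs and for the resource of depth. We show that for all $L$ and $C$ there are functions of $n$ standard Gaussian inputs that are approximated by $O(n)$ Gaussian units in $L+1$ hidden layers, while $n^C$ units in $L$ hidden layers explain only a vanishing fraction of their variance. The lower bound is for networks of range $n^\gamma$, where $\gamma>0$ depends on $L$ and $C$. For the usual analytic units, range $B$ means that the weights are bounded by $e^B$ and that, with probability $1-1/n$, all units receive arguments bounded by $B$. For a Gaussian unit, this says that its input lies within $\sqrt B$ widths of its center. The deep networks have polylogarithmic range. The separating functions are polynomials of constant degree, and they can be replaced by bounded functions with polynomial Lipschitz constant.

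For functions this regular and for constant error, one hidden layer has been separated from two (Eldan and Shamir, 2016; Daniely, 2017; Safran et al., 2024; Bortolotto et al., 2026). Wei et al. (2026) give exponential bounds for approximation by a single layer of Gaussians. Separations at greater depth were obtained by Telgarsky (2016) and, for consecutive depths of rectified linear networks, by Safran (2026). These two allow arbitrary weights, but rely on an exponential scale in the Lipschitz constant or in the input distribution. Safran also separates two hidden layers from three for a regular function when the computation is exact. Ren et al. (2026) separate constant from logarithmic depth in an algorithmic setting. We know of no earlier separation of all consecutive depths at constant error for functions as regular as ours.

The quantity that replaces the number of zeros is the rank of a matrix of mixed derivatives. It goes back to Nisan and Wigderson (1997). The idea of using blocks of unequal size is due to Limaye et al. (2021), who proved with it superpolynomial lower bounds and a depth hierarchy for algebraic circuits. Our rank computation and our polynomials adapt theirs, and our choice of two block sizes is related to that of Bhargav et al. (2022). Such arguments concern exact Taylor coefficients, which Rolnick and Tegmark (2018) used to study networks in the limit of vanishing error. A network with constant error, however, need not have Taylor coefficients close to those of its target anywhere. The new step is a transfer theorem that bridges this gap. Section 2 contains the rank bound and the transfer theorem. The hierarchy is derived in Section 3, and matrix products are treated in Section 4.

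We do not obtain a hierarchy for unrestricted networks, and there is a known obstacle to doing so. Rectified linear networks simulate threshold circuits, so that separations beyond depth four for regular functions would settle open problems in circuit complexity (Vardi and Shamir, 2020; Vardi et al., 2021). Smooth units imitate thresholds when their arguments are large enough. Our restriction limits this, but leaves free the fan-in, the connections between layers, and the shapes of the Gaussians. Nor does it make the targets unreachable: with enough units, one hidden layer of small range approximates them.

## 2 A Rank Rule for Deep Networks

Throughout, $x$ is a standard Gaussian vector in $\mathbb R^n$, and we write $\langle f,g\rangle=\mathbb E f(x)g(x)$ and $\|f\|=\langle f,f\rangle^{1/2}$. The $L^p$ norm is $\|f\|_p$, and the Euclidean norm of a vector is $|y|$.

**Definition 1.** *A network with $L$ hidden layers has nodes in layers $0,\dots,L$. Layer $0$ consists of the constant $1$ and the inputs $x_1,\dots,x_n$. A hidden unit in layer $l\ge1$ computes $\varphi(q)$. Here $\varphi:\mathbb R\to\mathbb R$ is a measurable activation function, which may depend on the unit, and the argument*
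$$q=\sum_{u,v}w_{uv}\,uv$$
*is a sum over pairs of nodes in layers below $l$. The network computes a linear combination $g=\sum_u w_u u$ of its nodes. The numbers $w_{uv}$ and $w_u$ are the weights.*

A *Gaussian unit* computes $\exp(-|y-c|^2/\sigma^2)$, where $c$ is the center, $\sigma$ is the width, and $y$ is a tuple of linear combinations of lower nodes. Its activation function is $e^{-z}$. This includes Gaussians with arbitrary covariance matrices. An *RBF network* consists of Gaussian units. A *ridge unit* has an argument that is linear in the lower nodes.

**Definition 2.** *Let $B\ge4$. A network has range $B$ if all weights are at most $e^B$ in absolute value and every hidden unit has an interval $I\subseteq[-B,B]$ such that the following holds.*

*(i) On the real points of $U=\{z\in\mathbb C:\operatorname{dist}(z,I)<1/B\}$, the activation function agrees with a function that is holomorphic and bounded by $e^B$ on $U$.*

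*(ii) With probability at least $1-1/n$, the arguments of all units lie in their intervals.*

Range $B$ implies range $B'$ for every $B'\ge B$. Gaussian units satisfy (i) with $I=[0,B]$. The logistic function, tanh, softplus, GELU, and SiLU satisfy it with $I=[-B,B]$. We call these five the *standard* activation functions. The definition also admits products of two nodes, and reciprocals on $I=[2/B,B]$.

### 2.1 Derivatives at a Point

Fix integers $L,t\ge1$. Define $a_0,\dots,a_L$ by
$$a_0=4,\qquad a_{l+1}=4t\,a_lA_l,\qquad\text{where } A_l=\prod_{j=0}^{l}(a_j+1).$$
Define integers $r_l$ and vectors $v_l$ for $-1\le l\le L+1$ by
$$r_{L+1}=0,\qquad r_L=1,\qquad r_{l-1}=a_lr_l+r_{l+1},$$
$$v_{-1}=(1,0),\qquad v_0=(0,1),\qquad v_{l+1}=v_{l-1}+a_lv_l .$$
Let $D_l$ be the sum of the entries of $v_l$, and let $D=D_{L+1}$. For $0\le l\le L$ we have $D_{l+1}>a_l$. Since the $r_l$ decrease, we also have $r_{-1}\le A_lr_l$.

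Let $m\ge2$ be an integer and put $N=m^{r_{-1}}$. A *block system* consists of subspaces $V_1,\dots,V_D$ of $\mathbb R^n$ of two kinds. Positive blocks have dimension $m^{r_{-1}}$, and negative blocks have dimension $m^{r_0}$. Their numbers are the first and the second entry of $v_{L+1}$. A set $S$ of $i$ positive and $j$ negative blocks has *imbalance*
$$\Delta(S)=\Delta(i,j)=ir_{-1}-jr_0 .$$
The recursions give $\Delta(v_l)=(-1)^{l+1}r_l$. Hence the set of all blocks is balanced, whereas small sets are not.

**Lemma 1.** *If $0\le l\le L$ and $0<|S|<D_{l+1}$, then $|\Delta(S)|\ge r_l$.*

*Proof.* The vectors $v_l,v_{l+1}$ have determinant $\pm1$, so $(i,j)=\alpha v_l+\beta v_{l+1}$ with integers $\alpha,\beta$. From $0<\alpha D_l+\beta D_{l+1}<D_{l+1}$ we get $\alpha\ne0$ and $\alpha\beta\le0$. Thus $|\Delta(S)|=|\alpha r_l-\beta r_{l+1}|\ge r_l$. □

Let $T$ be a multilinear form on the blocks in $S$. Choose orthonormal bases and arrange its coefficients in a matrix, with the positive blocks indexing the rows and the negative blocks the columns. The *relative rank* $\operatorname{rk}T$ is the rank of this matrix divided by the geometric mean of its two dimensions. It satisfies
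$$\operatorname{rk}(T+T')\le\operatorname{rk}T+\operatorname{rk}T',\qquad \operatorname{rk}(T\otimes T')=\operatorname{rk}T\cdot\operatorname{rk}T',\qquad \operatorname{rk}T\le m^{-|\Delta(S)|/2}\le1,$$
where the tensor product is of forms on disjoint sets of blocks.

For multilinear forms, the Euclidean inner product of the coefficients equals the inner product under independent standard Gaussian arguments, and we use the same notation for both. A form on all $D$ blocks is *flat* if, in suitable orthonormal bases, its matrix is a multiple of a signed permutation matrix.

For a function $u$ that is smooth near $x$, let $\partial_Su$ be the multilinear form that maps $(y_b)_{b\in S}$, with $y_b\in V_b$, to the mixed derivative of $u$ at $x$ in these directions. For the network function $g$ and the set of all blocks, we denote this form by $T_x$.

**Theorem 2 (Rank Rule).** *Let $g$ be computed by a network with $L$ hidden layers and $s$ nodes. Suppose that at the point $x$ every activation function is smooth near its argument. Then, for every block system,*
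$$\operatorname{rk}T_x\le\lambda:=(2D)^{DL}s^{2L+1}N^{-t}.$$
*Consequently, $|\langle T_x,P\rangle|\le\sqrt\lambda\,\|T_x\|\,\|P\|$ for every flat form $P$.*

*Proof.* Put $\lambda_l=((2D)^Ds^2)^lN^{-t}$. We show by induction on $l$ that $\operatorname{rk}\partial_Su\le\lambda_l$ whenever $u$ is a node in a layer at most $l$ and $|S|\ge a_l/2$. For $l=0$ the derivatives in question vanish.

For the induction step it suffices to consider a unit $u=\varphi(q)$ in layer $l+1$ and a set with $|S|\ge a_{l+1}/2$. By the chain rule,
$$\partial_Su=\sum\varphi^{(k)}(q)\;\partial_{S_1}q\otimes\cdots\otimes\partial_{S_k}q,$$
where the sum runs over the at most $D^D$ partitions of $S$ into nonempty parts.

Suppose that some part $S_i$ has at least $a_l$ elements. By the product rule, $\partial_{S_i}q$ is a linear combination of at most $2^Ds^2$ forms $\partial_Rv\otimes\partial_{S_i\setminus R}v'$, where $v,v'$ are nodes in layers at most $l$. One of $R$ and $S_i\setminus R$ has at least $a_l/2$ elements. Hence the term of this partition has relative rank at most $2^Ds^2\lambda_l$.

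Otherwise, all parts have fewer than $a_l$ elements. Then there are at least $a_{l+1}/(2a_l)=2tA_l$ parts, and each satisfies $|\Delta(S_i)|\ge r_l$ by Lemma 1. The term has relative rank at most $m^{-tA_lr_l}\le N^{-t}$. Summing over the partitions completes the induction.

Since $D>a_L$ and $g$ is a linear combination of $s$ nodes, $\operatorname{rk}T_x\le s\lambda_L=\lambda$.

Finally, the matrices of $T_x$ and $P$ are square, say of order $Z$. The first has at most $\lambda Z$ nonzero singular values, whose sum is therefore at most $\sqrt{\lambda Z}\,\|T_x\|$. The second has operator norm $\|P\|/\sqrt Z$. The product of these two numbers bounds $|\langle T_x,P\rangle|$. □

### 2.2 From Derivatives to Approximation

In this subsection the blocks are any $D\ge1$ disjoint sets of input coordinates, of arbitrary sizes, and $T_x$ is defined as above. We consider a network of range $B$ with $L\ge1$ hidden layers and $s\le e^B$ nodes.

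Bounding derivatives through the weights would lose a factor exponential in $B$. We show that, for most inputs, only a power of $B$ is lost. Let $\Sigma_\rho$ be the set of $\theta\in\mathbb C^D$ with $|\operatorname{Im}\theta_b|\le\rho$ for all $b$.

**Lemma 3.** *Let $F$ be $2\pi$-periodic in each variable, holomorphic near $\Sigma_\rho$, and bounded by $e^{5B}$ on $\Sigma_\rho$. Put $\mu=\max(1,\max_{\mathbb R^D}|F|)$. Then for every real $\theta'$ and every complex $\theta$ with $|\theta-\theta'|_\infty\le2\rho B^{-7}$,*
$$|F(\theta)-F(\theta')|\le\frac{\mu}{4B^2}\qquad\text{and}\qquad|\partial_1\cdots\partial_DF(\theta')|\le e\mu\Big(\frac{5B}{\rho}\Big)^D .$$

*Proof.* Apply the three lines theorem to $\zeta\mapsto F(\theta'+\zeta\tau)$ on $0\le\operatorname{Im}\zeta\le1$, where $\tau$ is real and $|\tau|_\infty=\rho$. This gives $|F|\le e\mu$ on $\Sigma_{\rho/(5B)}$. Cauchy's estimate on the polydisc of radius $\rho/(5B)$ about $\theta'$ yields the second inequality. The Schwarz lemma on the complex line through $\theta'$ and $\theta$ yields $|F(\theta)-F(\theta')|\le2e\mu\cdot10B^{-6}$. This is at most $\mu/(4B^2)$ since $B\ge4$. □

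We apply the lemma along rotations, a device familiar from Gaussian concentration (Pisier, 1986). Let $y$ be an independent copy of $x$. On block $b$ put
$$x(\theta)_b=x_b\cos\theta_b+y_b\sin\theta_b,\qquad y(\theta)_b=-x_b\sin\theta_b+y_b\cos\theta_b,$$
and leave any remaining coordinates unchanged. For real $\theta$ this is a measure-preserving action of the torus on pairs $(x,y)$. We write $\operatorname{av}$ for the average over the torus.

Let $\Omega$ be the set of inputs at which all arguments lie in their intervals, and let $\delta=B^{-7(L+1)}$. Call $(x,y)$ *good* if $x_i^2+y_i^2\le B^2$ for all $i$ and the set of real $\theta$ with $x(\theta)\notin\Omega$ has normalized measure less than $(\delta/\pi)^D$. The set $G$ of good pairs is invariant under the action. Since $n\le e^B$ and $B\ge4$, the first condition fails with probability at most $ne^{-B^2/2}\le1/n$. Markov's inequality for the second gives
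$$\eta:=\Pr(G^c)\le\frac2n\Big(\frac\pi\delta\Big)^D. \tag{1}$$

**Lemma 4.** *If $(x,y)$ is good, then at $x$ every argument lies in the set $U$ of its unit. Moreover, $F(\theta)=g(x(\theta))$ is smooth on the torus and*
$$T_x(y)^2\le\delta^{-3D}\,(1+\operatorname{av}F^2).$$

*Proof.* By the definition of a good pair, every real $\theta$ is within $\delta$, in the maximum norm, of a real $\theta'$ with $x(\theta')\in\Omega$.

Put $\rho_l=B^{-7l}$. We claim that every node in a layer at most $l$, as a function of $\theta$, has a holomorphic extension near $\Sigma_{\rho_l}$ that is bounded by $e^B$ on $\Sigma_{\rho_l}$. For $l=0$ this holds because $|x(\theta)_i|\le B\cosh1$ on $\Sigma_1$.

Let $q$ be the argument of a unit in layer $l+1\le L$. On $\Sigma_{\rho_l}$ we have $|q|\le s^2e^{3B}\le e^{5B}$, so Lemma 3 applies. Comparing a real maximum point of $|q|$ with a nearby $\theta'$ such that $x(\theta')\in\Omega$, we get $\mu\le B+\mu/(4B^2)$. Hence $\mu\le2B$.

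Every $\theta\in\Sigma_{\rho_{l+1}}$ is within $\delta+\rho_{l+1}\le2\rho_lB^{-7}$ of such a $\theta'$. Therefore $q(\theta)$ is within $1/(2B)$ of the interval $I$ and lies in $U$. Composing with the extension of the activation function completes the induction. Taking $\theta=0$ gives the first assertion.

It follows that $|F|\le se^{2B}\le e^{5B}$ on $\Sigma_{\rho_L}$. Apply Lemma 3 to $F$. If $\mu>1$, then $|F|\ge\mu/2$ on a real cube of side $2\delta$. In either case,
$$\mu^2\le1+4(\pi/\delta)^D\operatorname{av}F^2 .$$
Further, $T_x(y)=\partial_1\cdots\partial_DF(0)$ and $5B/\rho_L\le1/(800\delta)$. Thus $T_x(y)^2\le e^2\mu^2(800\delta)^{-2D}$, which implies the stated bound. □

We can now pass from derivatives at single points to correlation.

**Theorem 5 (Transfer Theorem).** *Let $g$ be square integrable and computed by a network of range $B$ with $L$ hidden layers and at most $e^B$ nodes. Let $P$ be a multilinear form on $D$ disjoint blocks of inputs, with $\|P\|=1$. Suppose that $|\langle T_x,P\rangle|\le\kappa\|T_x\|$ at every point $x$ where all arguments lie in their sets $U$. Then*
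$$|\langle g,P\rangle|\le B^{14(L+1)D}\,(\kappa+n^{-1/4})\,(1+\|g\|).$$

*Proof.* Every multilinear form $T$ on $D$ Gaussian blocks satisfies $\|T\|_4\le3^{D/4}\|T\|$. This follows by integrating out one block at a time and using Minkowski's inequality. Hence, for every event $E$,
$$\|1_ET\|\le(3^D\Pr E)^{1/4}\,\|T\|. \tag{2}$$
Put $\varepsilon=(3^D\eta)^{1/4}$. By (2), the pairs outside $G$ contribute at most $\varepsilon\|g\|$ to $|\langle g,P\rangle|$.

For a good pair, let $F(\theta)=g(x(\theta))$ and $p(\theta)=P(x(\theta))$. We have $\partial_b^2p=-p$ for every $b$. Integrating by parts once in each variable gives
$$\operatorname{av}(Fp)=\operatorname{av}\big(\partial_1\cdots\partial_DF\cdot\partial_1\cdots\partial_Dp\big)=\operatorname{av}\big(T_{x(\theta)}(y(\theta))\,P(y(\theta))\big).$$
Since both $G$ and the measure are invariant, this identity and Lemma 4 yield
$$\mathbb E\,1_G\,g(x)P(x)=\mathbb E\,1_G\,T_x(y)P(y),\qquad \mathbb E\,1_G\,T_x(y)^2\le\delta^{-3D}(1+\|g\|^2). \tag{3}$$

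Fix a point $x$ that belongs to some good pair; the other points contribute nothing to (3). Put
$$b_x^2=\mathbb E_y\,1_G\,T_x(y)^2,\qquad \varepsilon_x=\big(3^D\Pr\nolimits_y(G^c)\big)^{1/4}.$$
We claim that
$$|\mathbb E_y\,1_G\,T_x(y)P(y)|\le2b_x(\kappa+\varepsilon_x). \tag{4}$$
If $\varepsilon_x>1/2$, this follows from the Cauchy–Schwarz inequality. Otherwise (2) gives $\|T_x\|\le b_x+\|T_x\|/2$, that is, $\|T_x\|\le2b_x$. The left side of (4) is then at most
$$|\langle T_x,P\rangle|+\|1_{G^c}T_x\|\le(\kappa+\varepsilon_x)\|T_x\|,$$
which proves the claim.

Now average (4) over $x$. By Jensen's inequality, $\mathbb E\varepsilon_x^2\le\varepsilon^2$. The Cauchy–Schwarz inequality and (3) give
$$|\langle g,P\rangle|\le\varepsilon\|g\|+2\delta^{-3D/2}(1+\|g\|)(\kappa+\varepsilon).$$
By (1), $\varepsilon\le(19/\delta)^{D/4}n^{-1/4}$. Since $\delta\le4^{-14}$, the right side is at most $\delta^{-2D}(\kappa+n^{-1/4})(1+\|g\|)$. □

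## 3 The Depth Hierarchy

Theorems 2 and 5 show that flat forms are hard for $L$ hidden layers of moderate range. We next construct a flat form that is easy for $L+1$ layers.

### 3.1 The Separating Functions

Take a block system whose blocks are disjoint sets of input coordinates. We define *modules* of levels $-1,\dots,L+1$. A module of level $l$ has values $P[\beta]$, indexed by strings $\beta\in\{1,\dots,m\}^{r_l}$.

A module of level $-1$ is a positive block, and a module of level $0$ is a negative block. Their values are their coordinates. A module of level $l+1$ consists of one module $P^{(0)}$ of level $l-1$ and $a=a_l$ modules $P^{(1)},\dots,P^{(a)}$ of level $l$, all on disjoint blocks. Its values are
$$P[\beta]=m^{-ar_l/2}\sum_{\alpha_1,\dots,\alpha_a}P^{(0)}[\alpha_1\cdots\alpha_a\beta]\;P^{(1)}[\alpha_1]\cdots P^{(a)}[\alpha_a], \tag{5}$$
where each $\alpha_j$ has length $r_l$. The lengths match because $r_{l-1}=a_lr_l+r_{l+1}$.

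The numbers of positive and negative blocks in a module of level $l$ are the entries of $v_l$. Thus a module of level $L+1$ uses the whole block system. It has a single value, which we call $P$.

**Lemma 6.** *The form $P$ is flat and $\|P\|=1$.*

*Proof.* Expand (5) down to the input coordinates. By induction, the positions of the free index $\beta$ of a module of level $l$ are index positions of positive blocks if $l$ is odd, and of negative blocks if $l$ is even. Hence each summation letter in (5) joins one position of a positive block to one position of a negative block. It comes with a factor $m^{-1/2}$.

At level $L+1$ all positions are joined, say in $J$ pairs. The matrix of $P$ is therefore $m^{-J/2}$ times a permutation matrix of order $m^J$. □

For given $L$, $t$, and large $n$, let $m$ be the largest integer with $Dm^{r_{-1}}\le n$. Denote the resulting function on $\mathbb R^n$ by $P_n$. Then $N=\Theta(n)$.

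### 3.2 Networks of Linear Size

**Theorem 7.** *For every $\varepsilon>0$ and all large $n$, there is an RBF network with $L+1$ hidden layers whose function $Q$ satisfies $\|Q-P_n\|\le\varepsilon$. It has $O(n)$ hidden units of one common width, weights $O(1)$, and range $(\log n)^{O(1)}$. The same bounds can be met by ridge units with any one of the standard activation functions. The implied constants do not depend on $n$.*

*Proof.* We multiply $k$ numbers using $2^k$ units, as Lin et al. (2017) do with ridge units. Let $\Phi(z)=\exp(-\sum_{j=1}^k(z_j-1)^2)$ and $H=\partial_1\cdots\partial_k\Phi$. The function $H$ is bounded and Lipschitz, and $H(0)\ne0$. For $0<h\le1$ put
$$\pi_h(y)=\frac1{(2h)^kH(0)}\sum_{\tau\in\{\pm1\}^k}\tau_1\cdots\tau_k\,\Phi(h\tau_1y_1,\dots,h\tau_ky_k).$$
The terms are Gaussian units of width $1/h$ with centers $\tau/h$. The function $\pi_h$ is odd in each variable. The sum equals the iterated integral of $H$ with limits $-hy_j$ and $hy_j$. Consequently, for a constant $K$ independent of $h$,
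$$|\pi_h(y)|\le K\prod_j|y_j|,\qquad\Big|\pi_h(y)-\prod_jy_j\Big|\le Kh\sum_j|y_j|\prod_j|y_j|. \tag{6}$$
For ridge units, take instead $\Phi(z)=\varphi(z_*+\sum_jz_j)$, where $\varphi^{(k)}(z_*)\ne0$. For the standard activation functions and $k\ge2$, the function $H$ has the same three properties.

Define $Q[\beta]$ by (5), with every product replaced by $\pi_h$ of the corresponding values $Q^{(j)}$. On the blocks themselves let $Q=P$. The units of a module of level $l\ge1$ lie in layer $l$. Each module contains at most $N$ products of its own, and the number of modules is constant. So there are $O(n)$ units, and the weights are $O(1)$ for fixed $h$.

We need a symmetry property. Given a module and any signs $\tau_\beta$, some change of signs of its input coordinates multiplies both $P[\beta]$ and $Q[\beta]$ by $\tau_\beta$, for all $\beta$. For blocks this is clear. In the induction step, apply the sign $\tau_\beta$ to all values of the first submodule whose index ends in $\beta$.

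By the same property of the first submodule, we can change the signs of the summands in (5) separately without changing their joint distribution. This applies to the summands $X_\alpha$ of $Q[\beta]$ and to those of $Q[\beta]-P[\beta]$. The inequalities of Khintchine and Minkowski therefore give
$$\Big\|m^{-ar_l/2}\sum_\alpha X_\alpha\Big\|_p\le\sqrt p\,\max_\alpha\|X_\alpha\|_p\qquad(p\ge2). \tag{7}$$

The arguments of each $\pi_h$ are independent. Induction on the level, using (7) and the first part of (6), shows that $\|Q[\beta]\|_p\le p^{K'}$ for all $p\ge2$, with $K'$ independent of $m$ and $h$. The same holds for $P[\beta]$.

By the second part of (6), each value of $\pi_h$ differs from the product of its arguments by $O(h)$ in $L^2$. Replacing the factors $Q^{(j)}$ by $P^{(j)}$ one at a time and using (7) again, we obtain by induction $\|Q[\beta]-P[\beta]\|=O(h)$, uniformly in $m$. Choose $h$ so that the final error is at most $\varepsilon$.

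Finally, take $p=3\log n$. By Markov's inequality, each of the $O(n)$ values $Q[\beta]$ exceeds $ep^{K'}$ in absolute value with probability at most $n^{-3}$. Thus all arguments are bounded by $(\log n)^{O(1)}$ with probability at least $1-1/n$. □

### 3.3 Separation of Consecutive Depths

**Theorem 8 (Depth Hierarchy).** *For all integers $L,C\ge1$ there are $\gamma>0$ and, for all large $n$, polynomials $P_n$ of constant degree with $\|P_n\|=1$ such that the following holds.*

*(a) For every fixed $\varepsilon>0$, some RBF network with $L+1$ hidden layers, $O(n)$ hidden units of uniform width, and range $(\log n)^{O(1)}$ approximates $P_n$ within $\varepsilon$. Ridge units with a standard activation function can be used instead.*

*(b) If $g$ is computed by a network with $L$ hidden layers, at most $n^C$ hidden units, and range $n^\gamma$, then $\|g-P_n\|\ge1-O(n^{-1/8})$.*

*Proof.* Take $t=(2L+1)C+1$ and $\gamma=1/(112(L+1)D)$. Part (a) is Theorem 7.

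For (b) we may assume that $g$ is square integrable. The number of nodes is $s\le3n^C$, which is less than $\exp(n^\gamma)$ for large $n$. Since $N=\Theta(n)$, Theorem 2 holds with $\lambda=O(1/n)$. By Lemma 6, the hypothesis of Theorem 5 is satisfied with $\kappa=O(n^{-1/2})$. For $B=n^\gamma$ we have $B^{14(L+1)D}=n^{1/8}$. Hence $|\langle g,P_n\rangle|\le\xi(1+\|g\|)$ with $\xi=O(n^{-1/8})$, and
$$\|g-P_n\|^2\ge1+\|g\|^2-2\xi(1+\|g\|)\ge1-2\xi-\xi^2 .$$
This proves (b). □

The growth of $P_n$ at infinity plays no role. The RBF network of Theorem 7 has Lipschitz constant $O(n^{L+1})$ and bounded fourth moment. Truncating its output at a large constant gives a bounded function with polynomial Lipschitz constant that is within $2\varepsilon$ of $P_n$.

It is the size, and not the range alone, that defeats the shallow networks. Replace each monomial of $P_n$ by $\pi_h$ with $k=D$. By oddness, the errors for different monomials are orthogonal. So one hidden layer with $O(n^D)$ units and range $O(\log n)$ achieves error $O(h)$.

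Letting $C$ grow gives a superpolynomial gap within one class of networks.

**Corollary 9.** *Let $L\ge1$, and let $B(n)=n^{o(1)}$ grow faster than every power of $\log n$. There are functions $f_n$ with $\|f_n\|=1$ that are approximated with error $o(1)$ by RBF networks of range $B(n)$ with $L+1$ hidden layers and $n^{1+o(1)}$ units. Networks of range $B(n)$ with $L$ hidden layers need $n^{\omega(1)}$ units to achieve any fixed error below $1$.*

*Proof.* For each $C$ apply Theorem 8 with $\varepsilon=1/C$. Choose an increasing sequence $n_C$ such that for $n\ge n_C$ the network in (a) has range $B(n)$ and at most $n^{1+1/C}$ units, $B(n)\le n^\gamma$, and the bound in (b) exceeds $1-1/C$. Use the polynomial belonging to $C$ for $n_C\le n<n_{C+1}$. □

For polynomial units, no assumption on weights or arguments is needed.

**Corollary 10.** *Part (b) of Theorem 8 holds without any bound on the range if all activation functions are polynomials of degree at most $n^\gamma$.*

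*Proof.* The function $g$ is a polynomial of degree at most $d=(2n^\gamma)^L$. Gaussian integration by parts gives $\langle g,P_n\rangle=\mathbb E_x\langle T_x,P_n\rangle$. The Hermite expansion shows that $\mathbb E|\nabla f|^2\le d\|f\|^2$ for polynomials $f$ of degree at most $d$. Iterating yields $\mathbb E_x\|T_x\|^2\le d^D\|g\|^2$. By Theorem 2,
$$|\langle g,P_n\rangle|\le\sqrt{\lambda d^D}\,\|g\|=O(n^{-1/4})\|g\|,$$
and we conclude as before. □

## 4 Computational Complexity of Matrix Products

The functions above were designed for the proof. We now show that multiplying random matrices is also hard. Limaye et al. (2021) obtain a flat form from a matrix product by substituting for its entries. A single substitution retains too little of the Gaussian norm for our purpose, so we decompose the whole product into orthogonal flat pieces.

**Theorem 11.** *For all integers $L,C\ge1$ there are $D$ and $\gamma>0$ with the following property. Let $M$ be a power of two, and let the $n=DM^2$ Gaussian inputs be the entries of $M\times M$ matrices $X_1,\dots,X_D$. Let $P$ be the upper left entry of $M^{-(D-1)/2}X_1\cdots X_D$, so that $\|P\|=1$. If $g$ is computed by a network with $L$ hidden layers, at most $n^C$ hidden units, and range $n^\gamma$, then $\|g-P\|\ge1-O(n^{-1/8})$.*

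*Proof.* Use the numbers of Section 2.1 with $t=4((2L+1)C+1)$, and let $\gamma=1/(112(L+1)D)$. Write $M=2^\nu$ and put $j=\lfloor\nu/(2r_{-1})\rfloor$ and $m=2^j$. We may assume that $j\ge1$. Then $N=\Theta(n^{1/4})$, so the number $\lambda$ of Theorem 2 is again $O(1/n)$. Positive blocks have dimension $2^{k_+}$ and negative blocks have dimension $2^{k_-}$, where $k_+=jr_{-1}$ and $k_-=jr_0$.

Assign signs to the $D$ matrices as follows, starting with $h_0=0$. If $h_{i-1}\ge k_-$, call $X_i$ negative and put $h_i=h_{i-1}-k_-$. Otherwise call it positive and put $h_i=h_{i-1}+k_+$. Since the total imbalance is zero, this rule uses exactly the prescribed numbers of the two signs. We have $0\le h_i\le2k_+\le\nu$ and $h_D=0$.

Index rows and columns by binary strings of length $\nu$, with the upper left entry at the zero strings. Fix $i$ and put $u=\min(h_{i-1},h_i)$. Split a row index of $X_i$ as $\alpha\alpha'\alpha''$, with lengths $u$, $h_{i-1}-u$, and $\nu-h_{i-1}$. Split a column index as $\beta\beta'\beta''$, with lengths $u$, $h_i-u$, and $\nu-h_i$. One of $\alpha'$ and $\beta'$ is empty.

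For $p,q\in\{0,1\}^u$, let $W_{p,q}$ be the matrix of order $2^u$ with entry $(-1)^{q\cdot\alpha}$ in position $(\alpha,\alpha+p)$, where addition is modulo $2$, and with zeros elsewhere. Let $E_{\cdot,\cdot}$ denote matrix units. The matrices
$$2^{-u/2}\,W_{p,q}\otimes E_{\alpha'\alpha'',\,\beta'\beta''}$$
form an orthonormal basis of the space of $X_i$. Fixing $p,q,\alpha'',\beta''$ and varying $\alpha',\beta'$ splits this space into orthogonal subspaces. Their dimension is $2^{k_+}$ or $2^{k_-}$, according to the sign of $X_i$.

Choosing one such subspace for every $i$ gives a block system $\mathcal V$. We claim that the restriction $P_{\mathcal V}$ of $P$ is flat. Every basis matrix has at most one nonzero entry in each row. Thus the value of $P$ on basis matrices is found by following a single path from the zero string.

The path can be completed only if the doubly primed strings of adjacent matrices agree and the two outermost ones are zero. This condition depends only on $\mathcal V$. If it fails, $P_{\mathcal V}=0$. If it holds, the first $h_i$ bits of the path behave as a stack. A positive matrix pushes its string $\beta'$. A negative matrix pops a string and requires it to equal $\alpha'$. The bits that stay on the stack are changed by the fixed masks $p$. Hence the value is nonzero exactly when the popped bits arise from the pushed bits by a fixed permutation and a fixed mask. All nonzero values have the same modulus. This proves the claim.

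Now let $T_x$ be the mixed derivative of $g$ with respect to all $D$ matrices, at a point where all arguments lie in their sets $U$. Applying Theorem 2 to each $\mathcal V$ and then the Cauchy–Schwarz inequality, we obtain
$$|\langle T_x,P\rangle|\le\sum_{\mathcal V}\sqrt\lambda\,\|(T_x)_{\mathcal V}\|\,\|P_{\mathcal V}\|\le\sqrt\lambda\,\|T_x\| .$$
Theorem 5 applies with the $D$ matrices as blocks and $\kappa=O(n^{-1/2})$. The result follows as in Theorem 8. □

## 5 Conclusion

We have shown that, for networks of analytic units and moderate range, no polynomial increase in size makes up for the loss of one hidden layer. This holds at every depth, at constant mean squared error, and for Gaussian inputs. Two estimates combine to give the result. The depth and the size bound the relative rank of a mixed derivative, and the range bounds its magnitude on most inputs.

The bounds are superpolynomial but far from exponential, and the exponent $\gamma$ decreases rapidly as $L$ and $C$ grow. The transfer theorem does not depend on how $\kappa$ is obtained, so better algebraic estimates for derivatives can be used in it directly. Rectified linear units and units of unrestricted range remain outside the method. It is also open whether the hierarchy persists when only the sign of the output matters, as it does for the rules of signs in one variable.
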